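\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fU}{\mathfrak{U}}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Triangulating the hypercube takes exponentially more simplices than covering it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simplex stratification starts from a decomposition of the unit hypercube, and every stratum costs at least one model evaluation. We prove that, in high dimension $n$, requiring the simplices to meet face to face has an exponential cost. The smallest cover of the hypercube by simplices spanned by its vertices has $((\pi/e+o(1))\sqrt n)^n$ members. In contrast, there is an absolute constant $c_0>0$ such that, for all large $n$, every face-to-face triangulation has at least $((\pi/e+c_0)\sqrt n)^n$ simplices, even if additional vertices are allowed. This answers a question left open by Bliss and Su. The proof shows that a triangulation close to the covering bound would admit a continuous deformation that loses too much volume. We do not compute $c_0$, and we do not establish the gap for partitions that are not face to face.
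\end{abstract}

\section{Introduction}
\label{sec:intro}

Stratified sampling estimates an expectation over the hypercube $\fU=[0,1]^n$ by dividing the domain into strata and sampling each of them. Simplices are attractive strata for discontinuous models, since their boundaries need not be parallel to the axes. Pettersson and Krumscheid~\cite{PK} refine such a stratification adaptively, starting from Kuhn's triangulation~\cite{Kuhn}. They take its $n!$ simplices to be the minimum, and they identify this number as the obstacle to working in higher dimensions.

The true minimum is known as the \emph{simplexity} of the cube, and it has been studied since the 1970s in connection with fixed point algorithms~\cite{Mara,Todd}. Without additional vertices it equals $5$, $16$, $67$, $308$ and $1493$ for $n=3,\dots,7$; see~\cite{HA}. Haiman~\cite{Haiman} improved on $n!$ by an exponential factor, and Orden and Santos~\cite{OS} obtained $O(0.816^n n!)$. The asymptotic lower bounds have the form $((a+o(1))\sqrt n)^n$, and they all compare a weighted volume of the cube with that of a single simplex. Hadamard's inequality gives $a=2/e$. Smith~\cite{Smith} obtained $a=\sqrt6/e$ from hyperbolic volume, and Glazyrin~\cite{Glazyrin} obtained $a=1$ for dissections without additional vertices.

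None of these arguments uses the fact that the simplices of a triangulation share faces. The first two apply equally to \emph{covers}, in which the simplices may overlap. Bliss and Su~\cite{BS} showed that the smallest cover spanned by vertices of the cube is no larger than any triangulation, even one with additional vertices. The two numbers agree for $n\le4$. They left open whether a cube can ever be covered by fewer simplices than are needed to triangulate it.

In this work we show that the two numbers differ exponentially. The exact constant for covers is $a=\pi/e$, and our main result is that triangulations cannot attain it. Hence no argument that also applies to covers can determine the growth of the simplexity.

The obstruction is geometric. Seen from a typical point $p$ of the cube, and after a rescaling of the axes, the vertices of a simplex of nearly maximal volume form an almost orthonormal basis. One expects its neighbor across a facet to contain the negative of the omitted basis vector, and this is far from every vertex of the cube. That observation is not a proof, because subexponentially many thin simplices can separate the large ones at no cost in the exponent. We therefore omit a constant fraction of the vertices at once. We show that the remaining ones determine a direction pointing into the simplex, and we move every point in that direction. A gap of a similar spirit, between triangulations of hyperbolic manifolds and their simplicial volume, was proved in fixed dimension in~\cite{FFM} by means of dihedral angles.

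Section~\ref{sec:basic} states the result and reduces the lower bounds to small boxes. Section~\ref{sec:gap} proves the gap. The covers are constructed in Section~\ref{sec:covers}, using matrices from Appendix~\ref{sec:matrices}, and Section~\ref{sec:concl} lists what remains open.

\section{Simplex Decompositions of the Hypercube}
\label{sec:basic}

\subsection{Basic definitions and main result}

A \emph{cover} is a finite family of $n$-dimensional simplices whose union is $\fU$. It is a \emph{triangulation} if any two members intersect in a common, possibly empty, face. A \emph{vertex simplex} has all its vertices in $\{0,1\}^n$. Let $C_n$ be the smallest size of a cover by vertex simplices. Let $T_n$ be the smallest size of a triangulation, with arbitrary vertices allowed.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that
\[
\lim_{n\to\infty}\frac{C_n^{1/n}}{\sqrt n}=\frac\pi e
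\quad\text{and}\quad
e^{c}\,\frac\pi e\le\liminf_{n\to\infty}\frac{T_n^{1/n}}{\sqrt n}
\le\limsup_{n\to\infty}\frac{T_n^{1/n}}{\sqrt n}\le\frac{\pi}{\sqrt e}\;.
\]
In particular, $T_n\ge e^{cn/2}C_n$ for all sufficiently large $n$.
\end{theorem}

We write $N=n+1$ and identify a simplex with its vertex set when convenient. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the operator norm, the Frobenius norm and the sum of the singular values. We use two concentration inequalities. If $b$ has independent centered entries bounded by $\kappa'$ in absolute value, then by~\cite{HKZ}
\begin{equation}\label{eq:hkz}
\Pp\Bigl(\|Ab\|>\kappa'\bigl(\|A\|_F+\sqrt{2t}\,\|A\|\bigr)\Bigr)\le e^{-t}
\end{equation}
for every matrix $A$ and $t>0$. If $Y$ is a function of at most $N$ independent variables, each of which can change it by at most $D$, then by~\cite{McD}
\begin{equation}\label{eq:mcd}
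\Pp(Y\ge\E Y+t)\le\exp\bigl(-2t^2/(ND^2)\bigr)\;.
\end{equation}

\subsection{Localization to small boxes}
\label{sec:local}

Fix an integer $M\ge64$, and let $h=1/M$ and $P=\{(j-\frac12)h:1\le j\le M\}$. For $p\in P^n$ define
\[
s_i=\sqrt{p_i(1-p_i)+h}\le1\;,\qquad
Q_p=\{x:\|x-p\|_\infty\le h(1-h)/2\}\;.
\]
We call $p$ \emph{balanced} if every value in $P$ occurs in at least $n/(2M)$ of its coordinates. For $v\in\fU$ put
\[
\tilde v=\frac1{\sqrt N}\Bigl(1,\frac{v_1-p_1}{s_1},\dots,\frac{v_n-p_n}{s_n}\Bigr)\in\R^N\;,\qquad
u_v=\frac{\tilde v}{\|\tilde v\|}\;,
\]
\[
d_v=\frac1N\sum_{i=1}^n\frac{v_i(1-v_i)}{s_i^2}\;,\qquad
w_v=\frac{1+\|\tilde v\|^2+d_v}{2\|\tilde v\|}\ge1\;.
\]
For a simplex $S\subset\fU$, let $U_S$ be the $N\times N$ matrix with unit columns $u_v$, $v\in S$, and let
\[
L_S=\Bigl\{\ell\in[0,\infty)^S:\sum_{v\in S}w_v\ell_v\le N\Bigr\}\;.
\]
Then
\begin{equation}\label{eq:volL}
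\vol(L_S)\le e^N\prod_{v\in S}w_v^{-1}\le e^N\;.
\end{equation}
Given $0<\delta\le1$, we call $v$ \emph{regular} if $\|u_v-\tilde z\|\le\delta$ for some $z\in\{0,1\}^n$.

\begin{lemma}\label{lem:rep}
Let $x\in S\cap Q_p$ have barycentric coordinates $\lambda_v$, let $0\le t\le1$, and put $\ell_v=tN\lambda_v\|\tilde v\|$. Then $tN\tilde x=U_S\ell$ and $\ell\in L_S$. Moreover, $w_v\ge1+\delta^2/8$ whenever $v$ is not regular.
\end{lemma}
\begin{proof}
The first identity holds because $v\mapsto\tilde v$ is affine. Next,
\[
(v_i-p_i)^2+v_i(1-v_i)=p_i(1-p_i)+(v_i-p_i)(1-2p_i)\;.
\]
The $\lambda$-average of the right-hand side is at most $s_i^2$. Hence $\sum_v\lambda_v(\|\tilde v\|^2+d_v)\le1$, which gives $\ell\in L_S$.

Let $r=\|\tilde v\|$, so that $w_v-1=((r-1)^2+d_v)/(2r)$. This is at least $1/4$ if $r\ge2$. The cube vertex $z$ nearest to $v$ satisfies $\|u_v-\tilde z\|\le|r-1|+\sqrt{d_v}$. Thus, if $r\le2$ and $v$ is not regular, then $w_v-1\ge\delta^2/8$.
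\end{proof}

Consider the box
\[
\Omega_p=\Bigl\{X\in\R^N:(1-h)\sqrt N\le X_0\le\sqrt N,\quad
|X_i|\le\frac{h(1-h)^2\sqrt N}{2s_i}\ \ (1\le i\le n)\Bigr\}\;.
\]
Let $\Omega_p^-$ be obtained by moving each of its facets inwards by $N^{1/4}$. Every $X\in\Omega_p$ is uniquely of the form $tN\tilde x$ with $t\in[1-h,1]$ and $x\in Q_p$. For a given cover, let $m_p$ be the number of simplices that meet $Q_p$.

\begin{lemma}\label{lem:sum}
Let $(\cS_n)$ be a sequence of covers and let $c\ge0$. Suppose that, for every sufficiently large fixed $M$,
\begin{equation}\label{eq:local}
m_p\ge e^{(c-1)N}\vol(\Omega_p^-)
\end{equation}
for all large $n$ and all balanced $p$. Then $\liminf|\cS_n|^{1/n}/\sqrt n\ge e^c\pi/e$. Every cover satisfies~\eqref{eq:local} with $c=0$.
\end{lemma}
\begin{proof}
The sets $U_SL_S$, for $S$ meeting $Q_p$, cover $\Omega_p$. Since $|\det U_S|\le1$, the last claim follows from~\eqref{eq:volL}.

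We next show that a simplex $S$ meets only $e^{o(n)}$ boxes $Q_p$, using Maurey's sampling argument~\cite{Pisier}. Let $x\in S$ and $j=\lceil\sqrt n\rceil$. Sampling vertices according to the barycentric coordinates of $x$ shows that some average $z$ of $j$ vertices has $\|x-z\|^2\le\sqrt n/4$. Then $|x_i-z_i|<h^2/2$ for all but $\sqrt n/h^4$ indices. The intervals defining the boxes are separated by gaps of length $h^2$. So if $x\in Q_p$, then $z$ determines $p_i$ at all those indices. This leaves at most $N^j(nM+1)^{\sqrt n/h^4}=e^{o(n)}$ possibilities for $p$.

Let $Z_h=\sum_{a\in P}h/\sqrt{a(1-a)+h}$. Comparison with $\int_0^1(a(1-a))^{-1/2}\,da$ gives $Z_h\le\pi$, and $Z_h\to\pi$ as $h\to0$. Each summand is at least $0.6\,hZ_h$. By the law of large numbers, the balanced points therefore carry a fraction $1-o(1)$ of $\sum_p\prod_i(h/s_i)=Z_h^n$. Also,
\[
\vol(\Omega_p^-)=e^{o(n)}\,n^{n/2}(1-h)^{2n}\prod_i(h/s_i)\;.
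\]
Summing~\eqref{eq:local} yields $|\cS_n|\ge e^{(c-1)n-o(n)}n^{n/2}((1-h)^2Z_h)^n$. Now let $M\to\infty$.
\end{proof}

The preceding lemma gives the lower bound for $C_n$. To go beyond it, we use one further property of the cube: in a short approximate linear relation among the vectors $\tilde z$, the coefficients almost sum to zero.

\begin{lemma}\label{lem:affine}
Let $p$ be balanced and $M\ge2^{j+3}$. For $z_1,\dots,z_j\in\{0,1\}^n$ and real $a_1,\dots,a_j$,
\[
\Bigl|\sum_la_l\Bigr|\le2^{j+5}\Bigl\|\sum_la_l\tilde z_l\Bigr\|\;.
\]
\end{lemma}
\begin{proof}
We may assume that $\sum_la_l=1$. The coordinates of $z=\sum_la_lz_l$ take at most $2^j$ values. With $t=2^{-j-3}$, at most $2^j(2tM+1)\le M/2$ elements of $P$ lie within $t$ of one of these values. Hence $|z_i-p_i|>t$ for at least $n/4$ indices, and the norm is at least $t\sqrt{n/(4N)}\ge t/4$.
\end{proof}

\section{The Cost of Meeting Face to Face}
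\label{sec:gap}

By Lemma~\ref{lem:sum}, the lower bound for $T_n$ is a consequence of the following statement, whose proof occupies this section.

\begin{lemma}\label{lem:gain}
There are absolute constants $c>0$ and $M_0$ with the following property. If $M\ge M_0$ and $n$ is large in terms of $M$, then every triangulation satisfies~\eqref{eq:local} at every balanced $p$.
\end{lemma}

Fix a triangulation and a balanced $p$, and drop the index from $\Omega_p$. Let $\cS$ be the family of the $m_p$ simplices that meet $Q_p$. We may assume that $m_p\le\vol(\Omega^-)$, as otherwise~\eqref{eq:local} holds for all $c\le1$. We use the parameters
\[
1\gg\gamma\gg\beta\gg1/K\gg1/k\gg\delta\gg\varepsilon\gg\eta>0\;,
\]
where $k$ is an integer and each parameter is sufficiently small in terms of those before it. None of them depends on $n$, $M$, $p$ or the triangulation. We set $M_0=2^{k+4}$. The letter $C$ denotes absolute constants.

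\subsection{Random labels}

Define four smooth functions with sum one by
\[
f_0(t)=\frac{t^2}{1+t^2}\;,\qquad
f_1(t)=f_2(t)=\frac{t^2}{2(1+t^2)^2}\;,\qquad
f_3(t)=\frac1{(1+t^2)^2}\;.
\]
Given $S\in\cS$ and $\ell\in[0,\infty)^S$, give each vertex $v\in S$ the label $j$ with probability $f_j(\ell_v)$, independently. Denote this law by $\Pp_\ell$, and let $F_j$ be the set of vertices with label $j$. The vertices in $F=F_0\cup F_1\cup F_2$ are called \emph{visible}. A vertex with $\ell_v=0$ is never visible.

We write $\Pp$ for the law obtained when the $\ell_v$ are independent standard exponential variables. Under $\Pp$ the labels are i.i.d., with probabilities $q_j=\int_0^\infty f_j(t)e^{-t}\,dt$. Put $\kappa=q_3/q_2$ and define $b\in\R^S$ by
\[
b_v=0\ \text{ on }F_0\cup F_1\;,\qquad b_v=-\kappa\ \text{ on }F_2\;,\qquad b_v=1\ \text{ on }S\setminus F\;.
\]
Under $\Pp$ the entries of $b$ are independent and centered, also conditionally on $(F_0,F_1)$.

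Our aim is to recover an orthogonalized version of $\sum_vb_vu_v$ from $(F_0,F_1,F_2)$, without knowing $S$. The set $F_0$ will locate $S$, the set $F_1$ will produce a short list of candidate vertices, and $F_2$ supplies fresh randomness.

\subsection{A short list of candidate vertices}

\begin{lemma}\label{lem:locate}
There are a constant $C_\gamma$ depending only on $\gamma$, a set $\Omega^*\subset\Omega^-$ with $\vol(\Omega^*)\ge\frac12\vol(\Omega^-)$, and families $\cG(F_0)\subset\cS$ of size at most $C_\gamma^N$, such that
\[
\Pp_\ell\bigl(S\in\cG(F_0)\bigr)\ge1-\gamma
\]
for all $S\in\cS$ and all $\ell$ in $L_S^*=\{\ell\in L_S:\operatorname{dist}(U_S\ell,\Omega^*)<\sqrt N\}$.
\end{lemma}
\begin{proof}
Call $U_SL_S$ the \emph{piece} of $S$. Rounding the entries of $\ell\in L_S$ to adjacent integers, independently and without bias, moves $U_S\ell$ by at most $N/4$ in mean square. So a piece is covered by $\binom{3N}{N}\le8^N$ balls of radius $\sqrt N$.

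Let $\rho=\sqrt{3/\gamma}$. The $(2\rho+1)\sqrt N$-neighborhood of a piece has volume at most $(C\rho)^N$. Recall that $m_p\le\vol(\Omega^-)$. By Markov's inequality, at least half of $\Omega^-$ consists of points that have at most $D_0=2(C\rho)^N$ pieces within distance $(2\rho+1)\sqrt N$. These points form $\Omega^*$.

Let $Z(F_0)$ be the set of sums $\sum_{v\in F_0}c_vu_v$ with nonnegative integers $c_v$ of total at most $2N/\gamma$. It has at most $2^{(1+2/\gamma)N}$ elements. Among the balls of radius $\rho\sqrt N$ centered in $Z(F_0)$, keep those that meet at most $D_0$ pieces. Let $\cG(F_0)$ consist of the simplices whose pieces meet a kept ball. It has the required size.

Now let $\ell\in L_S^*$. For $v\in F_0$ let $c_v$ be an independent unbiased rounding of $\ell_v/f_0(\ell_v)$, and put $c_v=0$ otherwise. Then $c_v$ has mean $\ell_v$ and variance at most $5/4$. With probability at least $1-\gamma/2-5/(4\rho^2)\ge1-\gamma$, the point $\sum_vc_vu_v$ belongs to $Z(F_0)$ and lies within $\rho\sqrt N$ of $U_S\ell$. Its ball then lies within $(2\rho+1)\sqrt N$ of a point of $\Omega^*$, so it is kept. Hence $S\in\cG(F_0)$.
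\end{proof}

The next step is a simple instance of the container method~\cite{KW,BMS,ST}. Fix an order on the vertices of the triangulation.

\begin{algorithm}[H]
\caption{Candidate vertices $W=W(F_0,F_1)$.}\label{alg:list}
\begin{algorithmic}[1]
\State $\cF\gets\cG(F_0)$.
\While{some $v\in F_1$ is a vertex of fewer than $|\cF|/K$ members of $\cF$}
\State Select the first such $v$, and keep only the members with vertex $v$.
\EndWhile
\State Output $F_0$ together with all vertices of at least $\max(1,|\cF|/K)$ members of $\cF$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:list}
We have $|W|\le2KN$, and for every $S\in\cS$,
\[
\Pp\bigl(S\in\cG(F_0),\ |S\setminus W|>\beta N\bigr)\le e^{-q_1\beta N/2}\;.
\]
\end{lemma}
\begin{proof}
The size bound follows by double counting. If $S\in\cG(F_0)$, then $S$ is never discarded. Hence $F_1\subset W$, and the set $H\subset S$ of selected vertices has size at most $N\log C_\gamma/\log K$. For large $K$ there are at most $e^{q_1\beta N/2}$ such sets. The output is determined by $F_0$ and $H$. Condition on $F_0$, and fix an $H$ whose output omits more than $\beta N$ vertices of $S$. These vertices lie outside $F_0$, so $F_1$ avoids all of them with probability at most $e^{-q_1\beta N}$. A union bound over $H$ completes the proof.
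\end{proof}

Let $U_W$ be the matrix with columns $u_v$, $v\in W$, and put $\Lambda=2K/(\beta\delta^2)$. Let $\Pi$ be the orthogonal projection whose kernel is spanned by the left singular vectors of $U_W$ with singular value above $\sqrt\Lambda$. It depends only on $(F_0,F_1)$, and
\begin{equation}\label{eq:Pi}
\|\Pi U_W\|^2\le\Lambda\;,\qquad\operatorname{rank}(I-\Pi)\le\beta\delta^2N\;.
\end{equation}

\subsection{Probability of an atypical labeling}

Call $S\in\cS$ \emph{good} if $\|U_S\|_*\ge(1-\varepsilon)N$ and all but at most $\varepsilon N$ of its vertices are regular. For a good $S$, write $U=U_S$ and fix an orthogonal polar factor $O$ of $U$, with columns $o_v$. Then
\begin{equation}\label{eq:polar}
\|U-O\|_F^2=2\sum_{v\in S}\bigl(1-\langle u_v,o_v\rangle\bigr)=2N-2\|U\|_*\le2\varepsilon N\;.
\end{equation}
Let $I_S$ be the set of $v\in S$ that are not regular or have $\|u_v-o_v\|>\delta$. Then $|I_S|\le3\varepsilon N/\delta^2\le\beta N$. Let $R\subset\R^S$ be spanned by the right singular vectors of $U-O$ with singular value above $\beta$. Then $\dim R\le2\varepsilon N/\beta^2\le\beta N$.

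For a candidate $v\in W$ consider the coefficient vector $a(v)=O^{\top}\Pi u_v\in\R^S$. We call it \emph{sparse} if
\[
\sum_{w\in S}\min\Bigl(1,\frac{a_w(v)^2}{4\delta^2}\Bigr)\le k\;.
\]
In that case write $a(v)=\bar a(v)+e(v)$, where $\bar a(v)$ retains the entries of absolute value above $2\delta$. Then $\bar a(v)$ has at most $k$ nonzero entries, and
\begin{equation}\label{eq:sparse}
\|\bar a(v)\|_1\le\sqrt k\;,\qquad\|e(v)\|\le2\delta\sqrt k\;.
\end{equation}

A labeling of a good simplex $S$ is \emph{typical} if the following conditions hold.
\begin{itemize}
\item[(T1)] $|S\setminus W|\le\beta N$.
\item[(T2)] For at most $\beta N$ candidates $v$, the vector $a(v)$ is not sparse and its restriction to $F$ has norm at most $2\delta$.
\item[(T3)] For at most $\beta N$ candidates $v$, the vector $a(v)$ is sparse and $|\langle e(v),b\rangle|>\beta$.
\item[(T4)] For every set $J$ of at most $9\beta N$ coordinates, the projections of $b$ onto $R+\R^J$ and onto $O^\top\R^J$ have norm at most $\gamma\sqrt N$.
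\end{itemize}

\begin{lemma}\label{lem:typical}
There is $c_1>0$, depending only on $\gamma,\beta,K,k,\delta$, such that for large $N$ every good $S$ satisfies
\[
\Pp\bigl(S\in\cG(F_0)\text{ and the labeling is not typical}\bigr)\le e^{-c_1N}\;.
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:list} deals with (T1). In (T4) there are $e^{C\beta\log(1/\beta)N}$ subspaces, each of dimension at most $10\beta N$. By~\eqref{eq:hkz}, each violates the bound with probability at most $e^{-\gamma^2N/C}$. A union bound applies because $\beta\ll\gamma$.

For the other two conditions, fix $F_0$ and $F_1$, and hence all the vectors $a(v)$. The vertices of $S$ then belong to $F$ independently, each with probability at least $q_2$. Put
\[
Y=\sum_{v\in W:\ a(v)\text{ not sparse}}\exp\Bigl(-\sum_{w\in F}\frac{a_w(v)^2}{4\delta^2}\Bigr)\;.
\]
Since $1-e^{-x}\ge\frac12\min(1,x)$, we have $\E Y\le2KNe^{-q_2k/2}\le\beta N/6$. By~\eqref{eq:Pi}, $\sum_va_w(v)^2\le\Lambda$ for every $w$, so one label changes $Y$ by at most $\Lambda/(4\delta^2)$. Failure of (T2) forces $Y>\beta N/3$, which is exponentially unlikely by~\eqref{eq:mcd}.

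Let $\bar A$ and $E$ be the matrices with columns $\bar a(v)$ and $e(v)$, for the candidates with $a(v)$ sparse. The rows of $\bar A$ have $\ell^1$-norm at most $\Lambda/(2\delta)$, and its columns have $\ell^1$-norm at most $\sqrt k$. Consequently
\[
\|E\|\le\sqrt\Lambda+\bigl(\Lambda\sqrt k/(2\delta)\bigr)^{1/2}\;,\qquad\|E\|_F^2\le8Kk\delta^2N\;.
\]
As $Kk\delta^2\ll\beta^3$, inequality~\eqref{eq:hkz} gives $\|E^\top b\|^2\le\beta^3N$ outside an event of exponentially small probability. This implies (T3).
\end{proof}

\subsection{Identification of an inward direction}

The next lemma is the core of the argument.

\begin{lemma}\label{lem:predict}
There is a function $g(F_0,F_1,F_2)\in\R^N$ with $\|g\|\le C\sqrt N$ and $\|g\|_\infty\le N^{1/4}$ such that
\[
\|g(F_0,F_1,F_2)-Ob\|^2\le C\gamma N
\]
for every typical labeling of every good simplex.
\end{lemma}
\begin{proof}
If $(F_0,F_1,F_2)$ arises from no typical labeling, set $g=0$. Otherwise choose a good $S'$ for which it does, and mark the objects belonging to $S'$ with a prime. Put $z=\Pi O'b'$, and obtain $g$ by clipping the coordinates of $z$ to $[-N^{1/4},N^{1/4}]$.

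Let $S$ be any good simplex for which the same triple is typical. The two simplices share $F$, $W$ and $\Pi$, and $\|b\|=\|b'\|$. We claim that
\begin{equation}\label{eq:claim}
|\langle u_v,z\rangle-b_v|\le2\beta\quad\text{for all but at most $9\beta N$ vertices $v\in S$.}
\end{equation}

We first discard some vertices. By~\eqref{eq:Pi} and~\eqref{eq:polar},
\[
\sum_{v\in S}\|u_v-\Pi u_v\|^2\le2\beta\delta^2N+4\varepsilon N\le3\beta\delta^2N\;.
\]
So after discarding at most $6\beta N$ vertices, the remaining $v\in S$ satisfy
\[
v\in W\;,\qquad v\notin I_S\cup I_{S'}\;,\qquad\|u_v-\Pi u_v\|\le\delta\;.
\]
Let subscripts select columns. Both $O_F$ and $O'_F$ are within $\sqrt{2\varepsilon N}$ of $U_F$ in Frobenius norm, and $O_F^\top O_{S\setminus F}=0$. Hence
\[
\|(O'_F)^\top U_{S\setminus F}\|_F\le3\sqrt{2\varepsilon N}\;,\qquad
\|(O'_{I_{S'}})^\top U\|_F\le\sqrt{|I_{S'}|}+\sqrt{2\varepsilon N}\;.
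\]
It follows that at most $C\varepsilon N/\delta^4\le\beta N$ vertices $v\in S\setminus F$ have $\|(O'_{F\cup I_{S'}})^\top u_v\|>\delta$. We discard these as well. For every remaining $v\notin F$,
\begin{equation}\label{eq:hidden}
\text{the restriction of $a'(v)$ to $F\cup I_{S'}$ has norm at most $2\delta$.}
\end{equation}
For every remaining $v\in F$ we have $\|\Pi u_v-o'_v\|\le2\delta$. So $a'(v)$ is within $2\delta$ of the $v$-th coordinate vector, and it is sparse. Finally we apply (T2) and (T3) for $S'$ and discard at most $2\beta N$ further vertices. For all that remain, $a'(v)$ is sparse and
\[
\bigl|\langle u_v,z\rangle-\langle\bar a'(v),b'\rangle\bigr|=|\langle e'(v),b'\rangle|\le\beta\;.
\]

If a remaining $v$ lies in $F$, then $\bar a'(v)$ has a single nonzero entry, located at $v$ and lying in $[1-2\delta,1]$. Since $b'_v=b_v$, the bound in~\eqref{eq:claim} follows.

If $v\notin F$, then by~\eqref{eq:hidden} the vector $\bar a'(v)$ is supported on $S'\setminus(F\cup I_{S'})$. There $b'=1$, so $\langle\bar a'(v),b'\rangle=\sum_w\bar a'_w(v)$. By~\eqref{eq:sparse},
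\[
\Bigl\|u_v-\sum_w\bar a'_w(v)\,u_w\Bigr\|\le\delta+3\delta\sqrt k\;.
\]
This relation involves at most $k+1$ vertices, all of them regular. Replacing each unit vector by a vector $\tilde z_l$, $z_l\in\{0,1\}^n$, within distance $\delta$ increases the bound to at most $6\delta\sqrt k$. Lemma~\ref{lem:affine} now gives
\[
\Bigl|1-\sum_w\bar a'_w(v)\Bigr|\le2^{k+6}\cdot6\delta\sqrt k\le\beta\;.
\]
Since $b_v=1$, this proves~\eqref{eq:claim}.

Let $J$ be the exceptional set in~\eqref{eq:claim}. Then $U^\top z-b$ is within $2\beta\sqrt N$ of $\R^J$. By the definition of $R$, the vector $(U-O)^\top z$ is within $\beta\|z\|$ of $R$. Thus $O^\top z-b$ has norm at most $C\sqrt N$ and lies within $C\beta\sqrt N$ of $R+\R^J$. Condition (T4) for $S$ yields $|\langle O^\top z-b,b\rangle|\le C\gamma N$. As $\|z\|\le\|b\|$, we obtain
\[
\|z-Ob\|^2=\|z\|^2-\|b\|^2-2\langle O^\top z-b,b\rangle\le C\gamma N\;.
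\]
At most $C\sqrt N$ coordinates of $Ob$ exceed $N^{1/4}$ in absolute value. By (T4), clipping therefore moves $Ob$ by at most $\gamma\sqrt N$. Clipping does not increase distances, and the lemma follows.
\end{proof}

The function $g$ may depend very irregularly on its arguments. Averaging over the labels turns it into a continuous vector field with controlled derivatives.

\subsection{A volume reducing deformation}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
For $S\in\cS$ let $G_S(\ell)=\E_\ell\,g(F_0,F_1,F_2)$, which is smooth in $\ell$. For $X=U_S\ell\in\Omega$ define $G(X)=G_S(\ell)$. The simplices meet face to face, so the nonzero coefficients $\ell_v$ of $X$ do not depend on the choice of $S$. Vertices with coefficient zero are never visible. Hence $G$ is well defined and continuous. This is the only step that distinguishes a triangulation from a cover.

For $Y\in\Omega^*$, the map $X\mapsto Y-\eta G(X)$ sends the box $\Omega$ to itself, because $\|G\|_\infty\le N^{1/4}$. By Brouwer's theorem, $Y=X+\eta G(X)$ for some $X\in\Omega$, and $\|X-Y\|<\sqrt N$. Lemma~\ref{lem:rep} and the area formula give
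\begin{equation}\label{eq:area}
\tfrac12\vol(\Omega^-)\le\sum_{S\in\cS}\int_{L_S^*}\bigl|\det\bigl(U_S+\eta\nabla G_S(\ell)\bigr)\bigr|\,d\ell\;.
\end{equation}
It remains to bound each integral by $2e^{(1-c_2)N}$ for an absolute constant $c_2>0$.

We need a Cram\'er--Rao type estimate. For a vector-valued function $\phi$ of the labels, $\partial_{\ell_v}\E_\ell\phi=\E_\ell[\phi\,\xi_v]$, where $\xi_v=f_j'(\ell_v)/f_j(\ell_v)$ if $v$ has label $j$. The $\xi_v$ are independent and centered. Their variances are bounded by an absolute constant, since each $\sqrt{f_j}$ is Lipschitz. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\|\nabla\E_\ell\phi\|_F^2\le C\,\E_\ell\|\phi\|^2\;.
\end{equation}
In particular $\|\nabla G_S\|_F^2\le CN$ and $\|\nabla G_S\|_*\le CN$. By the inequality of arithmetic and geometric means, the integrand in~\eqref{eq:area} is at most
\begin{equation}\label{eq:crude}
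\bigl(\|U_S\|_*/N+C\eta\bigr)^N\le e^{C\eta N}\;.
\end{equation}

Suppose that $S$ is not good. If $\|U_S\|_*<(1-\varepsilon)N$, its integral is at most $e^N(1-\varepsilon+C\eta)^N$. Otherwise $S$ has more than $\varepsilon N$ vertices that are not regular. Then Lemma~\ref{lem:rep} and~\eqref{eq:volL} bound the integral by $e^N(1+\delta^2/8)^{-\varepsilon N}e^{C\eta N}$. Both bounds suffice for small $\eta$.

Now let $S$ be good, and put $\psi=f_3-\kappa f_2$, so that $\E_\ell b_v=\psi(\ell_v)$. The derivative $\psi'$ is bounded. Since $\psi(0)=1$ and $\int_0^\infty\psi(t)e^{-t}dt=0$, integration by parts gives $\int_0^\infty\psi'(t)e^{-t}dt=-1$. Call $\ell$ \emph{exceptional} if $\sum_v\psi'(\ell_v)>-3N/4$, or if
\[
\Pp_\ell\bigl(S\in\cG(F_0)\text{ and the labeling is not typical}\bigr)>\gamma\;.
\]
By~\eqref{eq:mcd}, Lemma~\ref{lem:typical} and Markov's inequality, the exceptional set has probability at most $e^{-c_3N}$ under the exponential law, with $c_3>0$ independent of $\eta$. That law has density at least $e^{-N}$ on $L_S$. In view of~\eqref{eq:crude}, the exceptional points contribute at most $e^{(1-c_3+C\eta)N}$.

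If $\ell\in L_S^*$ is not exceptional, then by Lemma~\ref{lem:locate} the labeling is typical with $\Pp_\ell$-probability at least $1-2\gamma$. Lemma~\ref{lem:predict} gives $\E_\ell\|g-Ob\|^2\le C\gamma N$. Applying~\eqref{eq:bessel} to $\phi=g-Ob$, we find
\[
\bigl\|\nabla G_S(\ell)-O\operatorname{diag}\bigl(\psi'(\ell_v)\bigr)\bigr\|_F^2\le C\gamma N\;.
\]
Together with~\eqref{eq:polar}, this yields
\begin{align*}
\|U_S+\eta\nabla G_S\|_F^2
&\le N+2\eta\sum_v\psi'(\ell_v)\langle u_v,o_v\rangle+C\eta\sqrt\gamma\,N+C\eta^2N\\
&\le N-\tfrac32\eta N+C\eta(\varepsilon+\sqrt\gamma+\eta)N\le(1-\eta)N\;.
\end{align*}
The integrand is then at most $e^{-\eta N/2}$, so these points contribute at most $e^{(1-\eta/2)N}$. This proves the required bound on every integral. For large $N$, inequality~\eqref{eq:area} gives~\eqref{eq:local} with $c=\min(1,c_2/2)$.
\end{proof}

\section{Construction of Small Covers}
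\label{sec:covers}

We now prove the two upper bounds in Theorem~\ref{thm:main}. The parameters of Section~\ref{sec:gap} are no longer in use.

\subsection{Triangulation by random heights}

Let $\Delta^b=\{x\in[0,1]^b:\sum_ix_i\le1\}$ and $J(b)=\pi^{(b+1)/2}/\Gamma(\frac{b+1}2)$. The construction below is a discrete relative of the Gaussian--Delaunay tessellation~\cite{GKT}.

\begin{lemma}\label{lem:heights}
If $b_1+\dots+b_r=n$, then $\Delta^{b_1}\times\dots\times\Delta^{b_r}$ has a triangulation with at most $\sqrt{n!}\,\prod_jJ(b_j)$ vertex simplices.
\end{lemma}
\begin{proof}
Give the vertices $v$ of the product independent heights with $\Pp(H_v>t)=\exp(-e^t)$. The lower convex hull almost surely induces a triangulation. An affinely independent set $S$ of $n+1$ vertices belongs to it when the affine function $a+\theta\cdot v$ that interpolates the heights on $S$ lies below all other heights.

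Let $D(S)=|\det(1,v)_{v\in S}|$ and $\mu_\theta(v)=e^{\theta\cdot v}/\sum_we^{\theta\cdot w}$. Changing variables from $(H_v)_{v\in S}$ to $(a,\theta)$, the probability of this event is
\[
D(S)\iint\prod_{v\in S}e^{a+\theta\cdot v}\exp\Bigl(-\sum_we^{a+\theta\cdot w}\Bigr)\,da\,d\theta
=n!\,D(S)\int\prod_{v\in S}\mu_\theta(v)\,d\theta\;.
\]
The expected size is therefore $\frac1{n+1}\int\E_\theta D\,d\theta$, where $D$ is evaluated at $n+1$ independent samples from $\mu_\theta$. By the Cauchy--Binet formula, $\E_\theta D^2=(n+1)!\det\Sigma_\theta$, where $\Sigma_\theta$ is the covariance matrix of $\mu_\theta$. So the expected size is at most $\sqrt{n!}\int\sqrt{\det\Sigma_\theta}\,d\theta$.

This integral factors over the simplices. In a factor $\Delta^b$ with vertex probabilities $x_0,\dots,x_b$, the covariance determinant is $\prod_ix_i$. It is also the Jacobian of the map from $\theta$ to the mean. The factor thus contributes $\int_{\Delta^b}\prod_{i=0}^bx_i^{-1/2}\,dx=J(b)$.
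\end{proof}

Since $J(1)=\pi$, we obtain $T_n\le\pi^n\sqrt{n!}$, which is the upper bound for triangulations. For covers we can gain another factor $e^{-n/2}$ by using nearly orthogonal simplices in place of random ones.

\subsection{Covering the interior}

The following lemma is proved in Appendix~\ref{sec:matrices}.

\begin{lemma}\label{lem:simplex}
Fix a finite set $P$ of dyadic rationals in $(0,1)$. For every $p\in P^m$ there are a set $I$ of $r=m-o(m)$ coordinates and a simplex $\Delta\subset[0,1]^I$, spanned by $p_I$ and $r$ points of $\{0,1\}^I$, such that
\[
\vol(\Delta)\ge e^{-o(m)}\,\frac{m^{r/2}}{r!}\prod_{i\in I}\sqrt{p_i(1-p_i)}\;.
\]
Its centroid $\bar x$ satisfies $\|\bar x-p_I\|_\infty=o(1)$, and $\Delta$ contains a ball of radius $e^{-o(m)}$ around $\bar x$. All estimates are uniform in $p$.
\end{lemma}

We use three further facts. A product of simplices of dimensions $a$ and $b$ has a triangulation into $\binom{a+b}{a}$ simplices without new vertices. A convex body $Q\subset\R^r$, $r\ge3$, can be covered by $Cr\log r\cdot\vol(Q-K)/\vol(K)$ translates of a convex body $K$; see~\cite{RZ}. Finally, a point of $[0,1)^r$ whose coordinates have $L$ binary digits is a convex combination of $L+1$ cube vertices, namely the origin and its $L$ vectors of digits.

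Let $B\ge4$ be a power of two, and put
\[
\tau=1/B\;,\qquad P=\tau^3\mathbb Z\cap[\tau,1-\tau)\;,\qquad
Z_\tau=\frac1{1-2\tau}\sum_{a\in P}\frac{\tau^3}{\sqrt{a(1-a)}}\;.
\]
Then $Z_\tau\to\pi$ as $B\to\infty$.

\begin{lemma}\label{lem:interior}
For fixed $B$, the box $[\tau,1-\tau]^m$ is contained in a union of at most $e^{o(m)}(Z_\tau\sqrt m/e)^m$ vertex simplices.
\end{lemma}
\begin{proof}
Consider a box $Q=p+[0,\tau^3]^m$ with $p\in P^m$, and take $I$, $\Delta$ and $\bar x$ from Lemma~\ref{lem:simplex}. Each coordinate of a uniform point of $\Delta$ has variance at most $1/(4(r+2))$. Its law is log-concave, so its fourth central moment is at most $C/r^2$ by Borell's lemma~\cite{Borell}. Hence, for large $m$, the convex body
\[
K=\bigl((1-2\tau)(\Delta-\bar x)\bigr)\cap[-r^{-1/5},r^{-1/5}]^I
\]
has volume at least $\frac12(1-2\tau)^r\vol(\Delta)$. The projection $Q_I$ can therefore be covered by at most
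\[
e^{o(m)}\,m^{r/2}e^{-r}\prod_{i\in I}\frac{\tau^3}{(1-2\tau)\sqrt{p_i(1-p_i)}}
\]
translates $z+K$, each of which meets $Q_I$.

For such a translate, $\|z-\bar x\|_\infty\le\tau^3+o(1)$, so $t=\bar x+(z-\bar x)/\tau$ lies in $(0,1)^I$. By the ball in Lemma~\ref{lem:simplex}, we can truncate $t$ to a point $t'$ with $o(m)$ binary digits such that $t-t'\in\Delta-\bar x$. Then
\[
z+K\subset(1-\tau)\Delta+\tau t'\;.
\]
The right-hand side lies in the convex hull of $r+o(m)$ cube vertices. By Carath\'eodory's theorem, it is covered by $\binom{r+o(m)}{r+1}=e^{o(m)}$ vertex simplices.

By Lemma~\ref{lem:heights}, the cube in the other $m-r=o(m)$ coordinates is covered by $e^{o(m)}m^{(m-r)/2}$ vertex simplices. Triangulating the products costs a factor $\binom mr=e^{o(m)}$. Summing over $p\in P^m$ gives the claim.
\end{proof}

\subsection{Covering the boundary layer}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
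The lower bounds follow from Lemmas~\ref{lem:sum} and~\ref{lem:gain}, and the upper bound for $T_n$ follows from Lemma~\ref{lem:heights}. It remains to bound $C_n$ from above.

Fix $B$ and $y>Z_\tau/\sqrt e$. By Lemma~\ref{lem:interior}, $[\tau,1-\tau]^m$ is covered by $O(y^m\sqrt{m!})$ vertex simplices. Since $[0,\tau]^B\subset\Delta^B$, the box $[0,\tau]^a$ lies in a product of $\lfloor a/B\rfloor$ copies of $\Delta^B$ and at most one smaller simplex. By Lemma~\ref{lem:heights}, it is covered by $O(\vartheta^a\sqrt{a!})$ vertex simplices, where $\vartheta=J(B)^{1/B}$. The implied constants depend only on $B$ and $y$.

Split every coordinate interval of $\fU$ at $\tau$ and $1-\tau$. There are $\binom na2^a$ boxes with exactly $a$ outer intervals. Using reflections and triangulating the products, we obtain
\[
C_n\le O(1)\sum_{a=0}^n\binom na^2(2\vartheta)^ay^{n-a}\sqrt{a!\,(n-a)!}
\le O(1)\sqrt{n!}\,\bigl(\sqrt{2\vartheta}+\sqrt y\bigr)^{2n}\;.
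\]
As $B\to\infty$ we have $\vartheta\to0$, and we may let $y\to\pi/\sqrt e$. Stirling's formula gives $\limsup C_n^{1/n}/\sqrt n\le\pi/e$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

In high dimensions, the coarsest simplex stratification of the hypercube has $n^{n/2}e^{O(n)}$ strata, far fewer than Kuhn's triangulation. Within this range the exponential factor depends on how the simplices may meet. It is $(\pi/e)^{n+o(n)}$ if they may overlap, and it is exponentially larger if they must meet face to face. Additional vertices do not remove the gap.

The results are asymptotic, and the constant $c$ supplied by the proof is very small. We have not determined where in $(\pi/e,\pi/\sqrt e]$ the constant for triangulations lies, nor whether $T_n^{1/n}/\sqrt n$ converges. It also remains open whether the gap holds for dissections, whose simplices have disjoint interiors but need not meet face to face. Adaptive bisection as in~\cite{PK} generally produces partitions of this kind. For arbitrary dissections, Lemma~\ref{lem:sum} gives the constant $\pi/e$, but the vector field of Section~\ref{sec:gap} need not be continuous.

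\appendix
\section{Nearly orthogonal matrices with prescribed row densities}
\label{sec:matrices}

Let $V$ be a $0/1$ matrix with $m$ columns and $m+o(m)$ rows, and assign to row $i$ a density $p_i$ from the fixed finite set $P$ of dyadic rationals. Its normalization is
\[
A_{ij}=\frac{V_{ij}-p_i}{\sqrt{m\,p_i(1-p_i)}}\;.
\]
A sequence of such matrices is a \emph{design of order $m$} if the square roots $\sigma_1,\dots,\sigma_m$ of the eigenvalues of $A^\top A$ satisfy $\sum_i(\sigma_i-1)^2=o(m)$. The vector of singular values is $1$-Lipschitz in the Frobenius norm, and the entries of $A$ are $O(m^{-1/2})$. Hence adding or deleting $o(m)$ rows or columns preserves this property. We construct a square design for every $p\in P^m$ in four steps.

\emph{Step 1: a Boolean function.} For $p=a/2^k\in[0,1]$ there is a function $\varphi\colon\mathbb F_2^s\to\{0,1\}$, for some $s$, with mean $p$ and all other Fourier coefficients in $\{0,\pm2^{-k}\}$. For $k=0$ take a constant. For $k\ge1$, induction provides functions $\varphi_+$ and $\varphi_-$ on disjoint sets of variables, with means $\lceil a/2\rceil/2^{k-1}$ and $\lfloor a/2\rfloor/2^{k-1}$. Let a new bit decide which of them is evaluated. The coefficient of that bit is $0$ or $\pm2^{-k}$. Every other nonzero nonconstant coefficient is, up to sign, half a nonconstant coefficient of $\varphi_+$ or $\varphi_-$.

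For $p\in P$, let $\Gamma$ be the set of nonzero frequencies in the Fourier support of $\varphi$. Parseval's identity gives $|\Gamma|4^{-k}=p(1-p)$.

\emph{Step 2: constant density.} The images of $\Gamma$ under injective linear maps into $\mathbb F_2^d$ form a hypergraph on $\mathbb F_2^d\setminus\{0\}$. The linear group acts $2$-transitively on this set. So the hypergraph is regular, and the ratio of codegree to degree is $(|\Gamma|-1)/(2^d-2)$. Pippenger's theorem~\cite[Sect.~4.7]{AS} states that regular hypergraphs of fixed uniformity, for which this ratio tends to zero, have matchings covering a fraction $1-o(1)$ of the vertices. Thus there are linear surjections $R_1,\dots,R_L\colon\mathbb F_2^d\to\mathbb F_2^s$ such that the sets $R_j^\top\Gamma$ are disjoint and $L|\Gamma|=(1-o(1))2^d$.

In the manner of McFarland's difference sets~\cite{McF}, define
\[
V_{(i,x),(j,y)}=\varphi(R_jx+R_iy)\;,\qquad1\le i,j\le L\;,\quad x,y\in\mathbb F_2^d\;.
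\]
This matrix has order $m_d=L2^d=(1-o(1))4^d/|\Gamma|$. After subtracting $p$ from each entry, the Fourier expansion writes it as a sum of rank-one matrices indexed by $(i,j,\chi)$, $\chi\in\Gamma$. The left factor is the character $R_j^\top\chi$ on block $i$, and the right factor is the character $R_i^\top\chi$ on block $j$. The left factors are mutually orthogonal, and so are the right factors. Hence there are $L^2|\Gamma|=(1-o(1))m_d$ nonzero singular values, all equal to $2^{d-k}$. After normalization their squares equal $2^d/(L|\Gamma|)=1+o(1)$. So $V$ is a design.

\emph{Step 3: combining designs.} Let $q\to\infty$ through primes and let $a\ge2$. Choose one nonzero linear form on $\mathbb F_q^a$ from each of the $(q^a-1)/(q-1)$ proportionality classes. Attach to each form a square design of order $q$, with columns indexed by $\mathbb F_q$, taken from a fixed finite list of designs. Compose its rows with the form, and stack the resulting $(1+o(1))q^a$ functions on $\mathbb F_q^a$.

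Each normalized ingredient is within squared Frobenius distance $o(q)$ of a partial isometry of rank $q-1$ whose rows sum to zero. To see this, multiply a nearest orthogonal matrix by the centering projection. Two nonproportional forms are independent and uniform on $\mathbb F_q^a$, so centered functions of different forms are orthogonal. The normalized stack is therefore within squared distance $o(q^a)$ of a partial isometry of rank $q^a-1$, uniformly in $a$. It is thus a design.

\emph{Step 4: all orders and densities.} Given $m$, put $x=\log m$ and choose $d$ with $\log m_d=x^{1/3}+O(1)$. Let $a=\lfloor x/\log m_d\rfloor$ and $y=m^{1/a}$, so that $y=(1+o(1))m_d$. The prime number theorem with its classical error term provides a prime $q=y(1+O(\log^{-3}y))=y(1+O(1/x))$. Since $a=O(x^{2/3})$, we have $q^a=(1+o(1))m$. Steps 2 and 3 now give designs of every large order, for each constant density in $P$.

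For general $p\in P^m$, apply Step 3 once more, with $a=2$ and $q=(1+o(1))\sqrt m$. Distribute the densities among the $q+1$ forms in the required proportions, and adjust $o(m)$ rows and columns. All errors are uniform in $p$.

\begin{proof}[Proof of Lemma~\ref{lem:simplex}]
Let $V$ be a square design for $p$, with normalization $A$. Then $\|A\|^2=o(m)$ and $\|A\|_F^2=m+o(m)$. Applying $A$ to the all-ones vector shows that the row means $\hat p_i$ of $V$ satisfy $\sum_i(\hat p_i-p_i)^2=o(m)$. Delete $o(m)$ rows so that $\hat p_i=p_i+o(1)$ uniformly in those that remain.

The remaining matrix has $r=m-o(m)$ singular values of size at least $1-o(1)$. By the Cauchy--Binet formula, the squares of its $r\times r$ minors sum to at least $e^{-o(m)}$. There are at most $\binom mr^2=e^{o(m)}$ minors, so some $r\times r$ submatrix $A'$ has $|\det A'|\ge e^{-o(m)}$.

Let $I$ be its row set, and let $\Delta$ be spanned by $p_I$ and the corresponding columns of $V$, restricted to $I$. The volume bound follows. The centroid bound holds because only $o(m)$ columns were removed. Finally, the product of the $r-1$ largest singular values of $A'$ is at most $(\|A\|_F^2/(r-1))^{(r-1)/2}=e^{o(m)}$. Hence the smallest is at least $e^{-o(m)}$. The standard simplex contains a ball of radius $(r+1)^{-3/2}$ around its centroid, so $\Delta$ contains the required ball.
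\end{proof}

\end{document}
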